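# Implicit Bias of AdamW Inside the $\ell_\infty$ Ball: Semidefinite Centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Li showed that full-batch AdamW with weight decay $\lambda$ can only converge to KKT points of the loss over the $\ell_\infty$ ball of radius $1/\lambda$. For an overparameterized model this ball may contain a continuum of global minimizers, all of which are KKT points. We determine which one AdamW selects when $\beta_2$ is close to $1$. If $H$ is the Hessian at the limit, then the limit maximizes
$$x\mapsto\max\{\operatorname{tr}(HZ): Z\succeq0,\ Z_{jj}\le 1-\lambda^2x_j^2\}$$
over the tangent space of the set of minimizers, up to an error that is polynomially small in $1-\beta_2$. For linear models with a convex loss, this holds from every initialization and convergence is not assumed. For least squares with a constant learning rate, we obtain an explicit convex objective that the averaged iterate minimizes up to the same error. The selected solution in general has neither the smallest $\ell_\infty$ norm nor the smallest $\ell_2$ norm. We analyze the discrete algorithm with arbitrary momentum, under a random perturbation that may be smaller than every power of $1-\beta_2$, and we show that the perturbation cannot be omitted.

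## 1 Introduction

In AdamW (Loshchilov and Hutter, 2019), weight decay bypasses the preconditioner of Adam (Kingma and Ba, 2015), so the algorithm does not come with a regularized objective. Xie and Li (2024) found the constraint that it enforces. For $\beta_1\le\beta_2$ and a non-increasing, non-summable learning rate, any limit of full-batch AdamW is a KKT point of the loss $L$ over
$$B_\lambda=\{x\in\mathbb R^d:\|x\|_\infty\le1/\lambda\}.$$

When the model can fit its data inside $B_\lambda$, every such fit is a KKT point, and the theorem does not distinguish among them. This is the situation in which the optimizer's implicit bias decides what is learned. So we ask:

> *When many solutions lie inside the ball, which of them does AdamW choose?*

**Algorithm 1 (full-batch AdamW).** Given $x_0$ and $m_0=v_0=0$, for $t\ge1$ set
$$
\begin{aligned}
g_t&=\nabla L(x_{t-1}),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
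\Delta_t&=m_t/\sqrt{v_t},\qquad x_t=x_{t-1}-\eta_t(\Delta_t+\lambda x_{t-1}+\sigma\xi_t).
\end{aligned}
$$

The $\xi_t$ are independent and uniform on $[-1,1]^d$. The term $\sigma\xi_t$ plays the role of rounding error and is our only change to the algorithm studied by Xie and Li. Throughout, $\lambda>0$, $0\le\beta_1\le\beta_2<1$, $\delta=1-\beta_2$ and $0<\sigma\le\delta$.

The answer is expressed through a weighted max-cut relaxation. For $H\succeq0$ and $p\in[-1,1]^d$, let
$$S_H(p)=\max\{\operatorname{tr}(HZ):Z\succeq0,\ Z_{jj}\le1-p_j^2\text{ for all }j\}.\tag{1}$$
If $z$ lies on a manifold of minimizers with tangent space $\ker H$, where $H=\nabla^2L(z)$, we define its *center* as
$$\operatorname{cen}(z)=\arg\max\{S_H(\lambda x):x\in(z+\ker H)\cap B_\lambda\}.$$
Definition 2.2 gives the nondegeneracy conditions on $z$, quantified by a number $M$.

**Theorem 1.1.** *For all $d,\beta_1,M$ there is a constant $C$ such that the following holds whenever*
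$$\omega:=C\,\delta^{1/16}\log^C(e/\sigma)\le1.$$
*Let $L$ be twice continuously differentiable, let $x_0$ be arbitrary, and let $\eta_t>0$ satisfy $\eta_t\to0$, $\eta_{t+1}/\eta_t\to1$ and $\sum_t\eta_t=\infty$.*

1. *Almost surely, if the iterates converge to an $M$-regular minimizer $x_\infty$, then*
$$\lambda\|x_\infty-\operatorname{cen}(x_\infty)\|_2\le\omega .$$
2. *Suppose $L(x)=\varphi(Ax)$ with $\nabla^2\varphi\succ0$ everywhere, and $L$ has an $M$-regular minimizer. Then all minimizers have the same center $x^*$, and*
$$\limsup_{t\to\infty}\lambda\,\mathbb E\|x_t-x^*\|_2\le\omega .$$

The center does not depend on the momentum or the schedule. In part 2 it does not depend on the initialization either. With a constant learning rate the iterates keep oscillating, and the same function appears as a penalty.

**Theorem 1.2.** *Let $L(x)=\frac12(x-x^\circ)^\top H(x-x^\circ)$, where $H\succeq0$ has positive diagonal, and let $\eta_t=\eta\in(0,1/\lambda]$. Let $x_\eta$ be the minimizer over $B_\lambda$ of the strongly convex function*
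$$F(x)=L(x)-\frac{\kappa\eta}{2\lambda}S_H(\lambda x),\qquad \kappa=\frac{1-\beta_1}{(2-\eta\lambda)(1+\beta_1)}.$$
*There is $C=C(L,\eta,\lambda,\beta_1)$ such that, whenever the corresponding $\omega$ is at most $1$, from every initialization,*
$$\limsup_{n\to\infty}\lambda\Big\|\frac1n\sum_{t=1}^nx_t-x_\eta\Big\|_2\le\omega\qquad\text{almost surely.}$$

Here $B_\lambda$ need not contain a minimizer of $L$. The $\ell_\infty$ ball of Xie and Li is the domain of the penalty, and the penalty's values inside the ball decide the selection.

The mechanism is as follows. Each coordinate of the normalized gradient $g_t/\sqrt{v_t}$ has mean square about $1$. To balance weight decay its mean must be $-\lambda x_j$, which leaves a variance of $1-\lambda^2x_j^2$. In full-batch training this variance has to come from oscillation at the edge of stability. The covariance of the oscillation is then feasible for (1), and stability makes a multiple of $\operatorname{diag}\sqrt{v_t}$ feasible for the dual program. We prove that the duality gap is small on average.

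**Contributions.**

1. Section 4 proves Theorems 1.1 and 1.2. The main step is Lemma 4.1, which identifies the long-run average of AdamW's update, the quantity whose size Xie and Li bounded.
2. Along the way, we prove for the discrete algorithm that the preconditioner stays nearly stable and that its jumps are small (Lemmas 4.2 and 4.3). The number of oscillating directions is unrestricted.
3. Section 5 computes the center in examples. AdamW can select a solution with a larger $\ell_\infty$ norm than gradient descent does. Its choice can differ from that of SignGD with weight decay, and can change when a training example is duplicated.

## 2 Preliminaries and Notations

**Notations:** We write $\beta=\beta_1$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $|z|_D^2=z^\top Dz$. The pseudoinverse of $H$ is $H^+$, and $V=\operatorname{range}H$. Squares, roots and quotients of vectors are coordinatewise, with $0/0=0$. Let
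$$D_t=\operatorname{diag}\sqrt{v_t},\qquad \Gamma_t=g_t/\sqrt{v_t}.$$
Since $v_t\ge\beta_2v_{t-1}$ and $\beta\le\beta_2$, every coordinate satisfies
$$|\Gamma_{t,j}|\le\delta^{-1/2},\qquad|\Delta_{t,j}|\le\tfrac{1+\beta}2|\Delta_{t-1,j}|+(1-\beta)|\Gamma_{t,j}|\le2\delta^{-1/2}.\tag{2}$$
Under either theorem's schedule it follows that $\limsup_t\lambda\|x_t\|_\infty\le3\delta^{-1/2}$, uniformly in the noise.

**Lemma 2.1.** *If $H\succeq0$ has positive diagonal, then $S_H$ is nonnegative, even and strongly concave. The value $S_H(p)$ is continuous in $(H,p)$, and*
$$S_H(p)=\inf\{\operatorname{tr}D-|p|_D^2:\ D\text{ diagonal},\ D\succeq H\}.\tag{3}$$

*Proof.* The right side is the dual of (1). It is strictly feasible, so the two values agree by Slater's condition. Every feasible $D$ has $D_{jj}\ge H_{jj}$, so $S_H$ is an infimum of uniformly strongly concave functions. For continuity, write $Z=RWR$ with $R=\operatorname{diag}\sqrt{1-p^2}$ and $W$ in the fixed compact set $\{W\succeq0:W_{jj}\le1\}$. ∎

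**Definition 2.2 (Regular minimizers).** Let $M\ge1$ and $H=\nabla^2L(z)$. The point $z$ is an *$M$-regular minimizer* if:

1. $z$ minimizes $L$ on a neighborhood, and the minimizers in that neighborhood form a $C^1$ submanifold with tangent space $\ker H$ at $z$;
2. the nonzero eigenvalues of $H$ lie in $[1/M,M]$, and $H_{jj}\ge1/M$ for all $j$;
3. $z+\ker H$ contains a point $z'$ with $\lambda\|z'\|_\infty\le1-1/M$.

For example, take a smooth network with squared loss. An interpolating point in the interior of $B_\lambda$ is $M$-regular for some $M$ if the Jacobian of the predictions there has full row rank and no zero column.

**Lemma 2.3.** *Let $z$ be $M$-regular and write $g=\nabla L(x)$. Then $\operatorname{dist}(g,V)=o(|g|)$ as $x\to z$, and for $x$ near $z$,*
$$\frac{|g|^2}{3M}\le L(x)-L(z)\le M|g|^2,\qquad\lambda|g\cdot x|\le\Big(1-\frac1{2M}\Big)\|g\|_1.$$

*Proof.* Let $n$ be $x$ minus a nearest point of the manifold. It is normal to the manifold, so $\operatorname{dist}(n,V)=o(|n|)$. Taylor's theorem gives $g=Hn+o(|n|)$ and $L(x)-L(z)=\frac12|n|_H^2+o(|n|^2)$, which yield the first two claims. The last follows from $g\cdot x=g\cdot z'+o(|g|)$. ∎

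## 3 Warm Up: Oscillation under a Frozen Preconditioner

Take the quadratic loss and constant learning rate of Theorem 1.2. Put $a=\eta\lambda$, $u=-\lambda x^\circ$ and $y_t=g_t/\eta$. Dividing $m_t$ and $\sqrt{v_t}$ by $\eta$ leaves $\Delta_t$ and $\Gamma_t$ unchanged, and gives the closed system
$$
\begin{aligned}
y_{t+1}&=(1-a)y_t-H(\Delta_t-u+\sigma\xi_t),\\
m_t&=\beta m_{t-1}+(1-\beta)y_t,\qquad v_t=\beta_2v_{t-1}+\delta y_t^2,\qquad\Delta_t=m_t/\sqrt{v_t}.
\end{aligned}\tag{4}
$$
We call (4) the *rescaled chain*. The case $a=0$ will describe a general loss under a vanishing learning rate. Set
$$b=(1-a)\beta,\qquad\gamma=\frac{1-\beta}{1+\beta},\qquad\kappa=\frac\gamma{2-a}.$$
Our goal is to show that $\Delta_t$ averages to
$$p^*=\begin{cases}\arg\max\{\kappa S_H(p)-|p-u|_H^2/a:\ p\in[-1,1]^d\},&a>0,\\ \arg\max\{S_H(p):\ p\in[-1,1]^d,\ Hp=Hu\},&a=0.\end{cases}\tag{5}$$
Substituting $p=-\lambda x$ shows that $p^*=-\lambda x_\eta$ in the first case and $p^*=-\lambda\operatorname{cen}(x^\circ)$ in the second.

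Eliminating $y$ from (4) gives, for $t\ge1$,
$$m_{t+1}=(1-a+\beta)m_t-bm_{t-1}-(1-\beta)H(\Delta_t-u+\sigma\xi_t).\tag{6}$$
For intuition, freeze $D_t=D$ and set $\sigma=0$. An eigenvalue $\mu$ of $D^{-1/2}HD^{-1/2}$ then has characteristic polynomial $\zeta^2-\tau(\mu)\zeta+b$, where
$$\tau(\mu)=1-a+\beta-(1-\beta)\mu,\qquad\tau(0)\le1+b,\qquad\tau(1/\kappa)=-(1+b).\tag{7}$$
So no mode grows exponentially if and only if $D\succeq\kappa H$.

On a period-two orbit $y_t=D(P\pm Q)$ we have $\Delta_t=P\pm\gamma Q$, and (4) splits into
$$aDP+H(P-u)=0,\qquad DQ=\kappa HQ.\tag{8}$$
For $D$ to equal $\sqrt{v_t}$, the amplitude must satisfy $Q_j^2=1-P_j^2$ on average. These conditions determine $P$.

**Lemma 3.1.** *Let $H\succeq0$ have positive diagonal and let $D\succeq\kappa H$ be diagonal. Suppose a vector $P$ with $DP\in V$ and a random vector $Q$ satisfy (8) and $\mathbb EQ_j^2=1-P_j^2$ for all $j$. Then $P=p^*$.*

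*Proof.* By (3), $\kappa S_H(p)\le\operatorname{tr}D-|p|_D^2$ on the cube. Equality holds at $P$, because $Z=\mathbb EQQ^\top$ is feasible and $\kappa\operatorname{tr}(HZ)=\operatorname{tr}(DZ)$. Hence
$$\kappa S_H(p)-\kappa S_H(P)\le2(DP)\cdot(P-p)-|P-p|_D^2.$$
If $a=0$ and $Hp=Hu$, the first term on the right vanishes, since $DP\in V$ and $P-p\in\ker H$. If $a>0$, it equals
$$-\tfrac2a(P-u)^\top H(P-p)\le\tfrac1a\big(|p-u|_H^2-|P-u|_H^2\big).\tag{9}$$
In both cases $P$ is the maximizer in (5). ∎

The real preconditioner is driven by the oscillation that it controls, and need not converge. The next section recovers the hypotheses of Lemma 3.1 in an averaged form.

## 4 Implicit Bias of AdamW Inside the Ball

We study the rescaled chain under the following assumptions. The matrix $H\succeq0$ satisfies item 2 of Definition 2.2, and either
$$a\in[1/M,1]\text{ and }|u|\le M,\qquad\text{or}\qquad a=0\text{ and }\|u\|_\infty\le1-1/M.$$
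An initial state $(y_0,m_0,v_0,\Delta_0)$ is *admissible* if
$$y_0,m_0\in V,\qquad|y_0|,|m_0|,|\sqrt{v_0}|\le\delta^{-3},\qquad m_0=D_0\Delta_0,\qquad\|\Delta_0\|_\infty\le2\delta^{-1/2}.$$
From such a state, $y_t,m_t\in V$ and (2) holds for all $t\ge1$. Put
$$\Lambda=\log(e/\sigma),\qquad\varepsilon=\Lambda\delta^{1/4},\qquad T=\lceil\delta^{-8}\rceil.$$
The letters $c,C$ denote positive constants that depend only on $d,\beta,M$. We write $X\lesssim Y$ or $X=\tilde O(Y)$ for $|X|\le C\Lambda^CY$. We assume that $\varepsilon$ is below a small such constant, as the hypothesis $\omega\le1$ allows.

**Lemma 4.1 (Average update).** *From any admissible state, with probability at least $1-\delta$, we have $v_t\ge\delta\sigma^{22}$ for $1\le t\le T$ and*
$$\Big|\frac1T\sum_{t=1}^T\Delta_t-p^*\Big|\lesssim\delta^{1/16}.$$

### 4.1 Identifying the average update

Lemma 4.1 rests on three lemmas. All four are proved in Appendix A. The first gives approximate primal and dual feasibility.

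**Lemma 4.2.** *There is an event $\mathcal G$ of probability at least $1-\delta$ on which the following hold.*

1. *$v_t\ge\delta\sigma^{22}$ for $1\le t\le T$.*
2. *For every integer interval $I\subset[1,T]$ and every coordinate $j$,*
$$\sum_{t\in I}\Gamma_{t,j}^2\le(1+\delta)|I|+\frac{C\Lambda}\delta,\qquad\sum_{t\in I}|\Delta_t|^2\le C\Big(|I|+\frac\Lambda\delta\Big).\tag{10}$$
3. *$D_t\succeq(1-\varepsilon)\kappa H$ for $\delta^{-2}\le t\le T$.*

Item 2 uses the logarithmic telescoping of Xie and Li (2024, Lemma 4.2). For item 3, note that $D_t$ can only decrease slowly. An unstable preconditioner must therefore have been unstable for a long time, including some stretch on which it was nearly constant. On that stretch the perturbation would have grown beyond the deterministic bounds on the chain.

The second lemma limits the size of the bursts that restore stability.

**Lemma 4.3.** *On $\mathcal G$, for $2\delta^{-7}\le t\le T$,*
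$$cI\preceq D_t\preceq C\Lambda^2I,\qquad\|D_t-D_{t-1}\|\lesssim\delta^{1/4}.$$

For the third, let $\langle\cdot\rangle$ be the average over $3\delta^{-7}\le t\le T-2$. Write $X_t\approx Y_t$ if $\langle|X_t-Y_t|^2\rangle^{1/2}\lesssim\delta^{1/8}$, and define
$$P_t=\tfrac12(\Gamma_t+\Gamma_{t+1}),\qquad Q_t=\tfrac12(\Gamma_t-\Gamma_{t+1}).$$

**Lemma 4.4.** *On $\mathcal G$, we have $P_t\approx\frac12(\Delta_t+\Delta_{t+1})$, $D_tP_t\approx\frac12(y_t+y_{t+1})$, and*
$$aD_tP_t+H(P_t-u)\approx0,\qquad D_tQ_t\approx\kappa HQ_t.$$

### 4.2 From the average update to the iterates

When the learning rate vanishes, $T$ steps of AdamW near a regular minimizer are well approximated by the chain with $a=0$. Together they act as one Frank–Wolfe-type step toward the center.

**Lemma 4.5.** *Under the assumptions of Theorem 1.1, there are indicators $\chi_k$, determined by $(\xi_t)_{t<(k+1)T}$, that satisfy $\mathbb E[\chi_k\mid(\xi_t)_{t<kT}]\le\delta$ and have the following property. Whenever all limit points of $(x_t)$ are $M$-regular minimizers,*
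$$x_{(k+1)T}=x_{kT}+T\eta_{kT}\big[\lambda(\operatorname{cen}(z_k)-x_{kT})+e_k\big],\tag{11}$$
*where $z_k$ is a limit point nearest to $x_{kT}$ and, as $k\to\infty$,*
$$|e_k|\le C\Lambda^C\delta^{1/16}+C\delta^{-1/2}\chi_k+o(1).$$
*In the setting of part 2, all limit points are always $M$-regular minimizers.*

The proof is in Appendix A.5. We also need a standard consequence of martingale convergence. If $w_k>0$ are bounded deterministic weights whose partial sums $W_n$ diverge, then $\sum_kw_k^2/W_k^2<\infty$. Kronecker's lemma therefore gives
$$\limsup_{n\to\infty}\frac1{W_n}\sum_{k\le n}w_k\chi_k\le\delta\qquad\text{almost surely.}\tag{12}$$

*Proof of Theorem 1.1.* For part 1, we have $z_k=x_\infty$. Sum (11) over $k\le n$ and divide by $T\sum_{k\le n}\eta_{kT}$, which diverges. By (12),
$$\lambda|\operatorname{cen}(x_\infty)-x_\infty|\le C\Lambda^C\delta^{1/16}+C\delta^{1/2}.$$
For part 2, the minimizers form a translate of $\ker A$ on which the Hessian is constant, with kernel $\ker A$. They therefore share one center $x^*$. By (11), for large $k$,
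$$\mathbb E|x_{(k+1)T}-x^*|\le(1-\lambda T\eta_{kT})\,\mathbb E|x_{kT}-x^*|+T\eta_{kT}\,\mathbb E|e_k|.$$
The $e_k$ are uniformly bounded, so dominated convergence gives $\limsup_k\mathbb E|e_k|\lesssim\delta^{1/16}$. The recursion gives the same bound for $\limsup_k\lambda\mathbb E|x_{kT}-x^*|$. The movement within a block tends to zero uniformly. ∎

*Proof of Theorem 1.2.* Choose $M$ so that $(H,u,a)$ satisfies the assumptions of this section. The bound on the iterates after (2) gives $\limsup_t|y_t|\le C\delta^{-1/2}$, so the state is admissible at all sufficiently late times. Apply Lemma 4.1 to consecutive blocks of length $T$, and apply (12) with $w_k=1$ to the indicators of failure. Since $|\Delta_t|\le C\delta^{-1/2}$, almost surely
$$\limsup_{n\to\infty}\Big|\frac1n\sum_{t\le n}\Delta_t+\lambda x_\eta\Big|\lesssim\delta^{1/16}.$$
Summing the update rule gives $\frac\lambda n\sum_{t\le n}x_t=-\frac1n\sum_{t\le n}(\Delta_t+\sigma\xi_t)+o(1)$, which finishes the proof. ∎

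## 5 Examples

Let $L$ be as in Theorem 1.2, with solution set $X=x^\circ+\ker H$. Write $x_\lambda^*$ for its center, which is defined whenever $X$ meets the interior of $B_\lambda$. As $\lambda$ increases to the end of this range, the constraint forces $x^*_\lambda$ toward a solution of minimum $\ell_\infty$ norm. Small weight decay gives a different answer.

**Proposition 5.1.** *We have $x_\eta\to x_\lambda^*$ as $\eta\to0$. Moreover, there is a unique diagonal matrix $D^\circ\succeq H$ of minimum trace, and*
$$\lim_{\lambda\to0}x_\lambda^*=\arg\min_{x\in X}x^\top D^\circ x.$$
*If $H$ has nonnegative entries, then $D^\circ=\operatorname{diag}(H\mathbf 1)$.*

The proof is in Appendix B.1.

### 5.1 A regression problem with two examples

Let
$$L(x)=\tfrac12(x_1+x_2-1)^2+\tfrac12(x_2+x_3)^2.\tag{13}$$
Its minimizers are the points $(1-s,s,-s)$, and $D^\circ=\operatorname{diag}(2,4,2)$.

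| Selection rule | Solution | $\ell_\infty$ norm |
|---|---|---|
| Minimum $\ell_\infty$ norm | $(1/2,\,1/2,\,-1/2)$ | $1/2$ |
| Minimum $\ell_2$ norm (gradient descent from $0$, or a vanishing $\ell_2$ penalty) | $(2/3,\,1/3,\,-1/3)$ | $2/3$ |
| AdamW's center as $\lambda\to0$ | $(3/4,\,1/4,\,-1/4)$ | $3/4$ |

Duplicating the second example leaves the solution set unchanged. It changes $D^\circ$ to $\operatorname{diag}(2,6,4)$ and moves the limiting center to $s=1/6$. So AdamW's choice among interpolants is not the unique minimizer of any regularizer that is independent of the data.

### 5.2 Long memory and the perturbation are both needed

**Long memory.** SignGD with weight decay is the case $\beta_1=\beta_2=0$. On (13), take $\lambda\le1/10$, $\eta\lambda\le1/25$ and $\sigma\le\eta\lambda/8$. Appendix B.2 shows that, from an open set of initializations, the time averages of the second and third coordinates tend to $0$. For small $\lambda$ and $\eta$, the corresponding coordinates of $x_\eta$ are near $1/4$ and $-1/4$.

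**Perturbation.** Let $L(x)=\frac12(x_1+x_2+x_3-1)^2+(x_1-x_2)^2$. Then $\operatorname{diag}(4,4,2)-H=ww^\top$ for $w=(1,1,-1)$. The Gram matrix $Z$ of three unit vectors with $q_3=q_1+q_2$ satisfies $Zw=0$, so $D^\circ=\operatorname{diag}(4,4,2)$. Thus $x^*_\lambda\to(1/4,1/4,1/2)$.

If $\sigma=0$ and $x_0=0$, however, the three coordinates of $x_t$ stay equal forever, for all $\beta_1$ and $\beta_2$. This example also shows that the semidefinite relaxation is needed: no sign vector is orthogonal to $w$, so no optimal $Z$ at $p=0$ has rank one.

## 6 Related Work

**Weight Decay in Adaptive Methods:** Xie and Li (2024) is our starting point, and we use their idea of reading off the limit from the average update. Chen et al. (2024) obtain a constrained formulation for Lion. A positive stabilizing constant in the denominator gives AdamW true equilibria. Kobayashi et al. (2024) relate these to $\ell_2$ regularization, and Wang and Ning (2026) study the long-time behavior of the associated ODE. We work without that constant, as Xie and Li do, and the selection comes from discrete-time oscillation.

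**Edge of Stability:** Cohen et al. (2022) observed that Adam trains at the stability threshold of its preconditioned dynamics. Saether et al. (2026) account for decoupled weight decay in this threshold.

The closest idea to ours is due to Cohen et al. (2025). Within their central flow model of RMSProp, they describe the stationary preconditioner by a semidefinite program, and observe that at zero gradient it is the dual of the max-cut relaxation of Goemans and Williamson (1995). Up to scale, that preconditioner is our $D^\circ$. Regis and Chewi (2026) derive central flows for Adam and AdamW, and point out that rounding error seeds the oscillation. These flows are obtained from modeling assumptions and validated numerically. Fong and Yang (2026) prove passage-time and oscillation results for Adam near the threshold. The new elements here are the regularizer $-S_H(\lambda x)$ on the parameters and the proof that the discrete algorithm selects according to it.

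**Implicit Regularization:** Wilson et al. (2017) exhibit regression problems on which adaptive methods find solutions with entries of equal magnitude. In classification, Adam has been shown to maximize an $\ell_\infty$ margin (Zhang et al., 2024; Gronich and Vardi, 2026). Near a manifold of minimizers, Li et al. (2025) and Zhang et al. (2026) characterize the sharpness reduction that gradient noise induces in Adam over $\eta^{-2}$ steps. The motion in Lemma 4.5 is driven by weight decay and takes about $(\eta\lambda)^{-1}$ steps. Our comparison of two perturbed trajectories in Appendix A.1 adapts the coupling argument of Jin et al. (2017) for escaping saddle points.

## 7 Discussion and Future Works

Our bounds describe the regime $\beta_2\to1$. The constants depend on the dimension, the momentum and the conditioning, and we have not optimized the exponent $1/16$ or the horizon $T$. In particular, the bounds give no numerical guarantee at $\beta_2=0.999$.

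For nonconvex losses we assume convergence, as Xie and Li do, and we exclude coordinates with zero curvature. The Hessian is held fixed when the center is computed, so $x=\operatorname{cen}(x)$ is a self-consistency condition that may have several solutions. It would be useful to solve it for specific architectures. We also do not know whether the theorems hold with $\sigma=0$ for almost every initialization.

## 8 Conclusions

With long second-moment memory, AdamW chooses among the solutions in the $\ell_\infty$ ball by maximizing the value of a semidefinite program built from the Hessian. Its oscillation supplies the primal variable of that program, and its preconditioner supplies the dual variable. On least squares this yields an explicit convex objective for AdamW at a constant learning rate.

## A Omitted Proofs in Section 4

We use one elementary fact several times. If nonnegative sequences satisfy $Y_t\le(1-c)Y_{t-1}+X_t$, then Young's convolution inequality gives
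$$\sum_{t=r+1}^sY_t^2\le C\Big(Y_r^2+\sum_{t=r+1}^sX_t^2\Big).\tag{14}$$

### A.1 Proof of Lemma 4.2

**Step 1: items 1 and 2.** By (2) and (4), $|y_t|\le\delta^{-3}+Ct\delta^{-1/2}$. Hence
$$|y_t|,\ |m_t|,\ |\sqrt{v_t}|\le\delta^{-9}\qquad(t\le2T).\tag{15}$$
Conditioning on all noise except $\xi_{t-1,j}$ shows that $\mathbb P(|y_{t,j}|<\sigma^{11})\le\sigma^{10}/H_{jj}$. Let $\mathcal G_0$ be the event that $|y_{t,j}|\ge\sigma^{11}$ for all $j$ and all $1\le t\le T$. Since $\sigma\le\delta$, it has probability at least $1-C\delta^2$.

On $\mathcal G_0$ we have $v_t\ge\delta\sigma^{22}$, and so $|\log v_{t,j}|\le C\Lambda$. Coordinatewise, $\delta\Gamma_1^2\le1$, and for $t\ge2$,
$$\delta\Gamma_t^2=1-\frac{\beta_2v_{t-1}}{v_t}\le\log\frac{v_t}{v_{t-1}}+\delta+\delta^2.\tag{16}$$
Summing gives the first bound in (10). The second follows from (2) and (14).

**Step 2: an unstable preconditioner is unlikely to stay nearly constant.** Let $k=\lceil60\Lambda/\varepsilon\rceil$ and $\theta=c_0k^{-3/2}$, with $c_0$ a small constant. Call a time $s$ *quiet* if
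$$\delta\sum_{t=s+1}^{s+k}\big(1+|\Gamma_t|^2+|\Delta_t|^2\big)\le\theta.$$
For $1\le s\le T$, let $\mathcal E_s$ be the event that $s$ is quiet, $v_s>0$, and the largest eigenvalue $\mu$ of $K=D_s^{-1/2}HD_s^{-1/2}$ is at least $(1+\varepsilon/2)/\kappa$. We claim that
$$\mathbb P(\mathcal E_s)\le C\sigma^{10}.\tag{17}$$

Fix all noise except $\xi_s$, which fixes $D=D_s$ and $K$. Let $\nu$ be a unit top eigenvector of $K$ and put $h=D^{-1/2}\nu/|D^{-1/2}\nu|$. Take two trajectories in $\mathcal E_s$, the second marked by primes, with $\xi_s-\xi_s'=\alpha h$. We will show that $|\alpha|\le C\sigma^{10}$. Then (17) follows by Fubini's theorem along lines parallel to $h$.

Set $z_t=D^{-1/2}(m_t-m_t')$. Then
$$z_s=0,\qquad z_{s+1}=-\frac{(1-\beta)\sigma\alpha\mu}{|D^{-1/2}\nu|}\,\nu.$$
By (6), for $s<t\le s+k$,
$$z_{t+1}=\tau(K)z_t-bz_{t-1}-(1-\beta)Kf_t,\qquad f_t=D^{1/2}(\Delta_t-\Delta_t')-z_t.\tag{18}$$

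We first bound $f_t$, working in a single coordinate. By quietness and the equality in (16), both $D_t/D$ and $D_t'/D$ are $1+O(\theta)$. Quietness also gives $|\Delta_t'|\le\sqrt{\theta/\delta}$ and $\delta\sum_{r=s+1}^t(y_r^2+y_r'^2)\le C\theta D^2$. Apply Cauchy–Schwarz to
$$v_t-v_t'=\delta\sum_{r=s+1}^t\beta_2^{t-r}(y_r+y_r')(y_r-y_r')$$
to obtain
$$|D_t-D_t'|\le C\sqrt{\theta\delta}\,\Big(\sum_{r=s+1}^t(y_r-y_r')^2\Big)^{1/2}.$$
We also have
$$f_t=\Big(\frac D{D_t}-1\Big)z_t+D^{1/2}\Delta_t'\,\frac{D_t'-D_t}{D_t},\qquad D^{-1/2}(y_r-y_r')=\frac{z_r-\beta z_{r-1}}{1-\beta}.$$
Combining these and summing squares over the coordinates gives
$$|f_t|\le C\theta\sqrt k\max_{s<r\le t}|z_r|.\tag{19}$$

Next consider the linear part of (18). By (7), the roots of $\zeta^2-\tau(\mu)\zeta+b$ are $-\rho$ and $-b/\rho$, where
$$\rho\ge|\tau(\mu)|-b\ge1+\varepsilon/2,\qquad(1-\beta)\mu\le4\rho.$$
For every eigenvalue of $K$, the larger root $\zeta_1$ has modulus at most $\rho$ and the smaller root $\zeta_2$ has modulus at most $\sqrt\beta$. Define $G_{-1}=0$, $G_0=I$ and $G_{i+1}=\tau(K)G_i-bG_{i-1}$. The eigenvalues of $G_i$ are $\sum_{l=0}^i\zeta_1^{i-l}\zeta_2^l$. Therefore
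$$\|G_i\|\le\frac{\rho^i}{1-\sqrt\beta},\qquad|G_i\nu|\ge\rho^i.$$

Solving (18) gives
$$z_{s+1+i}=G_iz_{s+1}-(1-\beta)\sum_{l=0}^{i-1}G_{i-1-l}Kf_{s+1+l}\qquad(0\le i\le k).$$
Let $Y=\max_{0\le i\le k}\rho^{-i}|z_{s+1+i}|$. By (19), the second term has norm at most $C\theta k^{3/2}\rho^iY=Cc_0\rho^iY$. For small $c_0$ this implies first that $Y\le2|z_{s+1}|/(1-\sqrt\beta)$, and then that
$$|z_{s+1+k}|\ge\tfrac12\rho^k|z_{s+1}|.$$
On the other hand, (15) gives $|z_{s+1+k}|\le2\delta^{-9}\|D^{-1/2}\|$. Also $\mu\ge\max_jH_{jj}/D_{jj}\ge\|D^{-1}\|/M$ and $\rho^{-k}\le e^{-\varepsilon k/3}\le\sigma^{20}$. Hence
$$|\alpha|\le C\rho^{-k}\delta^{-9}\sigma^{-1}\|D^{-1}\|/\mu\le C\sigma^{10},$$
which proves (17).

**Step 3: item 3.** Let $\mathcal G=\mathcal G_0\setminus\bigcup_{s\le T}\mathcal E_s$. Its probability is at least $1-C\delta^2\ge1-\delta$.

By (10), there is a constant $C_0$ such that $\delta\sum_{r\in I}(1+|\Gamma_r|^2+|\Delta_r|^2)\le C_0\Lambda$ on $\mathcal G$ whenever $|I|\le1/\delta$. Put $J=\lceil C_0\Lambda/\theta\rceil$ and $n=Jk$. Since $k\le C\delta^{-1/4}$,
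$$\delta n\le C\Lambda\delta^{3/8}\le\varepsilon/4.$$
For $\delta^{-2}\le t\le T$, split $(t-n,t]$ into $J$ windows of length $k$. By the pigeonhole principle, some $s\in[t-n,t)$ is quiet. As $\mathcal E_s$ fails, $D_s\succeq(1-\varepsilon/2)\kappa H$. Finally,
$$D_t\succeq\beta_2^{n/2}D_s\succeq(1-\varepsilon/4)D_s\succeq(1-\varepsilon)\kappa H.\qquad∎$$

### A.2 Proof of Lemma 4.3

We work on $\mathcal G$. The lower bound $D_t\succeq cI$ holds for $\delta^{-2}\le t\le T$, by item 3 of Lemma 4.2 and $H_{jj}\ge1/M$.

The recursion for $v$ can be written $\beta_2(v_t-v_{t-1})=\delta(y_t^2-v_t)$. Dividing by $(D_t+D_{t-1})/2$ gives, in each coordinate,
$$\Big|\frac{2\beta_2}\delta(D_t-D_{t-1})-D_t(\Gamma_t^2-1)\Big|\le(1+\Gamma_t^2)\,|D_t-D_{t-1}|.\tag{20}$$

**Step 1: the upper bound.** Let
$$N_t=1+|\Gamma_t|^2+|\Delta_t|^2+|y_t-y_{t-1}|^2+|y_t-m_t|^2+\mathbf 1_{a>0}|y_t|^2.$$
From (4),
$$
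\begin{aligned}
|y_t|&\le(1-a)|y_{t-1}|+C(1+|\Delta_{t-1}|),\\
|y_t-y_{t-1}|&\le a|y_{t-1}|+C(1+|\Delta_{t-1}|),\\
|y_t-m_t|&\le\beta|y_{t-1}-m_{t-1}|+\beta|y_t-y_{t-1}|.
\end{aligned}
$$
These inequalities and (2) give $N_t\le C/\delta$ for $t\ge1/\delta$. Together with (10) and (14), they give
$$\sum_{t\in I}N_t\le C(|I|+\Lambda/\delta)\qquad\text{for all intervals }I\subset[2/\delta,T].\tag{21}$$
Summing over blocks of length $\lceil1/\delta\rceil$ yields
$$\delta\sum_{r=1}^t\beta_2^{t-r}N_r\le C\Lambda\qquad(\delta^{-2}\le t\le T).\tag{22}$$
Here the terms with $r<2/\delta$ are negligible, since they are polynomial in $1/\delta$ and carry weight at most $e^{-1/(2\delta)}$. The same applies to initial values below.

If $a>0$, then (22) gives $\|v_t\|_1\le C\Lambda$, which is enough.

Suppose $a=0$. Coordinatewise, the triangle inequality in a weighted $\ell_2$ norm and (22) give, for $\delta^{-2}\le t\le T$,
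$$|D_t-D_{t-1}|^2\le\beta_2^{t-1}|D_1-D_0|^2+\delta\sum_{r=2}^t\beta_2^{t-r}(y_r-y_{r-1})^2\le C\Lambda.\tag{23}$$
Define
$$\Psi_t=|y_{t+1}|_{H^+}^2+\frac{2\beta_2}\delta\operatorname{tr}D_t,\qquad X_t=\operatorname{tr}D_t+|\Gamma_t|_{D_t}^2.$$
Note that $X_t\ge2\|y_t\|_1$. By (4),
$$|y_{t+1}|_{H^+}^2-|y_t|_{H^+}^2=-2y_t\cdot(\Delta_t-u+\sigma\xi_t)+|\Delta_t-u+\sigma\xi_t|_H^2.$$
We have $y_t\cdot\Delta_t=|\Gamma_t|_{D_t}^2-\Gamma_t\cdot(y_t-m_t)$ and $\|u-\sigma\xi_t\|_\infty\le1-\frac1{2M}$. So the right side is at most
$$-2|\Gamma_t|_{D_t}^2+\Big(1-\frac1{2M}\Big)X_t+CN_t.$$
Adding (20) over the coordinates and using (23), we get
$$\Psi_t-\Psi_{t-1}\le-\frac{X_t}{2M}+C\sqrt\Lambda\,N_t.\tag{24}$$

Fix $t\in[\delta^{-7},T]$ and a large constant $C_1$. Let $r$ be the last time in $[\delta^{-2},t]$ with $X_r\le C_1\Lambda$, or let $r=\lceil\delta^{-2}\rceil$ if there is none. By (21) and (24),
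$$\Psi_t\le\Psi_r-(t-r)+C\Lambda^{3/2}/\delta.$$
If $X_r\le C_1\Lambda$, then $|y_{r+1}|\le X_r+C\delta^{-1/2}$, so $\Psi_r\le C\Lambda^2/\delta$. Otherwise $\Psi_r\le C\delta^{-6}\le t-r$. Either way $\Psi_t\le C\Lambda^2/\delta$, and hence $\operatorname{tr}D_t\le C\Lambda^2$.

**Step 2: the jumps.** On $[\delta^{-7},T]$ put $z_t=(H^+)^{1/2}m_t$ and $R_t=\tau(H^{1/2}D_t^{-1}H^{1/2})$. By (6), (7) and Lemma 4.2,
$$z_{t+1}=R_tz_t-bz_{t-1}+O(1),\qquad\|R_t\|\le1+b+C\varepsilon.$$
For a symmetric $R$ obeying this norm bound, define
$$E_R(z,z')=2|z|^2+(1+b^2)|z'|^2-2z^\top Rz'.$$
This form is uniformly positive definite, because $b\le\beta<1$ and
$$E_R(z,z')\ge(|z|-|z'|)^2+(|z|-b|z'|)^2-C\varepsilon|z||z'|.$$
Direct expansion gives
$$E_R(Rz-bz',z)-E_R(z,z')=-(1-b)\big[(1+b)(|z|^2+|z'|^2)-2z^\top Rz'\big]\le C\varepsilon E_R(z,z').$$
Along the homogeneous recursion, $E_{R_t}(z_t,z_{t-1})$ therefore grows in one step by a factor of at most $\exp(C\varepsilon+C\|R_{t+1}-R_t\|)$.

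Each diagonal entry of $D_t^{-1}$ lies in $(0,C]$ and increases by at most $C\delta$ per step. Its total variation over $\ell=\lceil1/\varepsilon\rceil\le1/\delta$ steps is thus at most $C$, and the same holds for $R_t$. So the homogeneous propagator over at most $\ell$ steps has norm at most $C$. Including the forcing term, for $2\delta^{-7}\le t\le T$,
$$|m_t|+|m_{t-1}|\le C(|m_r|+|m_{r-1}|+\ell)\qquad(t-\ell<r\le t).$$
Square this and average over $r$. Since $|m_r|\lesssim|\Delta_r|$ and $(1-\beta)y_t=m_t-\beta m_{t-1}$, the bound (10) gives
$$|y_t|^2\lesssim\frac{\ell+1/\delta}\ell+\ell^2\lesssim\delta^{-3/4}.$$
Finally, $\|D_t-D_{t-1}\|\le C|v_t-v_{t-1}|\lesssim\delta(1+|y_t|^2)\lesssim\delta^{1/4}$. ∎

### A.3 Proof of Lemma 4.4

By (2), (10) and Lemma 4.3, on the averaging range the sequences $y,m,\Delta,\Gamma$ have mean square $\tilde O(1)$ and are pointwise $\tilde O(\delta^{-1/2})$. Consequently, telescoping terms and index shifts in averages of quadratic expressions contribute only $\tilde O(\delta^7)$. The relation $\approx$ is preserved by multiplication by $D_t^{\pm1}$. It is also preserved when $D_{t+1}^{\pm1}$ is replaced by $D_t^{\pm1}$ in front of any of these sequences.

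Let $n_t=m_{t+1}-m_{t-1}\in V$. Rewrite (6) as
$$\tfrac{1+b}2(m_{t+1}+m_{t-1})+\tfrac{1-b}2n_t=(1-a+\beta)m_t-(1-\beta)H(\Delta_t-u+\sigma\xi_t).$$
Take the inner product with $H^+n_t$ and average. The terms involving $m_{t+1}+m_{t-1}$, $m_t$ and $u$ telescope, and the noise contributes $\tilde O(\sigma)$. Thus
$$\tfrac{1-b}2\langle|n_t|_{H^+}^2\rangle=-(1-\beta)\langle\Delta_t\cdot n_t\rangle+\tilde O(\delta).$$
After an index shift, $\langle\Delta_t\cdot n_t\rangle$ becomes
$$\langle\Delta_t\cdot m_{t+1}-\Delta_{t+1}\cdot m_t\rangle=\langle\Delta_t^\top(D_{t+1}-D_t)\Delta_{t+1}\rangle=\tilde O(\delta^{1/4}).$$
Hence $m_{t+1}\approx m_{t-1}$, and therefore $y_{t+2}\approx y_t$.

Drop the subscripts on $D_t,P_t,Q_t$. By definition, $y_t=D(P+Q)$ and $y_{t+1}\approx D(P-Q)$. Adding and subtracting the relations
$$m_t\approx\beta m_{t+1}+(1-\beta)y_t,\qquad m_{t+1}=\beta m_t+(1-\beta)y_{t+1}$$
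gives $\Delta_t\approx P+\gamma Q$ and $\Delta_{t+1}\approx P-\gamma Q$. This proves the first two claims. Two consecutive steps of (4) now read
$$D(P\mp Q)\approx(1-a)D(P\pm Q)-H(P\pm\gamma Q-u).$$
Their sum and difference give the remaining two claims. ∎

### A.4 Proof of Lemma 4.1

We work on $\mathcal G$, drop time subscripts, and write $S=S_H$ and $p=p^*$.

**Primal bound.** We have $P_t^2+Q_t^2=\frac12(\Gamma_t^2+\Gamma_{t+1}^2)$. By (10), $\langle P_j^2+Q_j^2\rangle\le1+2\delta$ in each coordinate $j$. Therefore $\bar p=\langle P\rangle/\sqrt{1+2\delta}$ lies in the cube, and $\langle QQ^\top\rangle/(1+2\delta)$ is feasible for $S(\bar p)$. With Lemma 4.4 this gives
$$\langle|Q|_D^2\rangle=\kappa\langle|Q|_H^2\rangle+\tilde O(\delta^{1/8})\le\kappa S(\bar p)+\tilde O(\delta^{1/8}).\tag{25}$$

**Dual bound.** Averaging (20) and using Lemma 4.3 gives $\langle\operatorname{tr}D\rangle=\langle|\Gamma|_D^2\rangle+\tilde O(\delta^{1/4})$. After an index shift,
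$$\langle\operatorname{tr}D\rangle=\langle|P|_D^2+|Q|_D^2\rangle+\tilde O(\delta^{1/4}).\tag{26}$$
By (3) and Lemma 4.2, $(1-\varepsilon)\kappa S(p)\le\operatorname{tr}D-|p|_D^2$ at every time in the range. Average this and insert (25) and (26). Since $|P|_D^2-|p|_D^2=2(DP)\cdot(P-p)-|P-p|_D^2$, we obtain
$$\langle|P-p|_D^2\rangle\le\kappa S(\bar p)-\kappa S(p)+2\langle(DP)\cdot(P-p)\rangle+\tilde O(\delta^{1/8}).\tag{27}$$
We show that the right side is at most $\tilde O(\delta^{1/8})$.

**The case $a>0$.** By Lemma 4.4, (9) and Jensen's inequality,
$$2\langle(DP)\cdot(P-p)\rangle\le\tfrac1a\big(|p-u|_H^2-|\bar p-u|_H^2\big)+\tilde O(\delta^{1/8}).$$
The claim follows because $p$ is the maximizer in (5).

**The case $a=0$.** Here $H(P-p)=H(P-u)\approx0$ and $DP\approx s:=\frac12(y_t+y_{t+1})\in V$. So
$$\langle(DP)\cdot(P-p)\rangle=\langle(H^+s)\cdot H(P-p)\rangle+\tilde O(\delta^{1/8})=\tilde O(\delta^{1/8}).$$
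Let $w$ be the projection of $\bar p-u$ onto $V$, so that $r:=M|w|\lesssim\delta^{1/8}$. If $r=0$, then $\bar p$ is feasible in (5) and $S(\bar p)\le S(p)$. Otherwise $q=u-w/r$ lies in the cube, and $(\bar p+rq)/(1+r)$ is feasible in (5). Concavity and $S\ge0$ then give $S(\bar p)\le(1+r)S(p)$. The claim follows again.

Since $D\succeq cI$, inequality (27) now yields $|\langle P\rangle-p|\lesssim\delta^{1/16}$. By Lemma 4.4, the same bound holds for $\langle\Delta_t\rangle$ in place of $\langle P\rangle$. The times omitted from $\langle\cdot\rangle$ form an $O(\delta)$ fraction of $[1,T]$, and by (2) they change the average by $O(\delta^{1/2})$. ∎

### A.5 Proof of Lemma 4.5

In this proof $\delta$, $\sigma$ and $T$ are fixed while time tends to infinity. The iterates are bounded, and $|x_t-x_{t-1}|\le C\delta^{-1/2}\eta_t$ for large $t$. Their limit set $\Omega$ is therefore compact and connected.

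**Step 1: a descent inequality.** In this step only, constants may also depend on a bound for $\|\nabla^2L\|$ near $\Omega$. For large $t$, $|g_t-g_{t-1}|\le C\delta^{-1/2}\eta_t$. Coordinatewise,
$$
\begin{aligned}
|m_t-g_t|&\le\beta\big(|m_{t-1}-g_{t-1}|+|g_t-g_{t-1}|\big),\\
\big|\sqrt{v_t}-|g_t|\big|&\le\sqrt{\beta_2}\,\Big(\big|\sqrt{v_{t-1}}-|g_{t-1}|\big|+|g_t-g_{t-1}|\Big).
\end{aligned}
$$
Because $\eta_{t-1}/\eta_t\to1$, it follows that for large $t$,
$$|m_t-g_t|\le C\delta^{-1/2}\eta_t,\qquad\big|\sqrt{v_t}-|g_t|\big|\le C\delta^{-3/2}\eta_t.\tag{28}$$
In each coordinate, $|g|\Delta-g=(|g|-\sqrt v)\Delta+(m-g)$. Multiplying by $\operatorname{sign}g$ and summing gives $g_t\cdot\Delta_t\ge\|g_t\|_1-C\delta^{-2}\eta_t$. By Taylor's theorem,
$$L(x_t)\le L(x_{t-1})-\eta_t\big[(1-\sigma)\|g_t\|_1+\lambda g_t\cdot x_{t-1}\big]+C\delta^{-2}\eta_t^2.\tag{29}$$

In the setting of part 2, take a minimizer $z'$ with $\lambda\|z'\|_\infty\le1-1/M$. By convexity, the bracket in (29) is at least $\lambda(L(x_{t-1})-\min L)$. Thus
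$$L(x_t)-\min L\le(1-\lambda\eta_t)(L(x_{t-1})-\min L)+O(\eta_t^2),$$
and $L(x_t)\to\min L$. All minimizers share the same Hessian and the same affine tangent space, so all are $M$-regular. This proves the last assertion of the lemma.

**Step 2: the gradient is $O(\eta_t)$.** Assume from now on that every point of $\Omega$ is $M$-regular. The Hessian bound in Step 1 can then be taken to be $2M$.

By Lemma 2.3, $L$ is locally constant on $\Omega$, and hence equals a constant $L_\infty$ there. By compactness, the inequalities of that lemma hold at $x_t$ for all large $t$. With $f_t=L(x_t)-L_\infty\ge0$, inequality (29) gives
$$f_t\le f_{t-1}-c\eta_t\sqrt{f_{t-1}}+C\delta^{-2}\eta_t^2.$$
Let $q_t=\sqrt{f_{t-1}}/\eta_t$ and $R=C_2\delta^{-2}$, with $C_2$ large. If $q_t\ge R$, then $\sqrt{f_t}\le\sqrt{f_{t-1}}-c\eta_t/4$. Since $\sum_t\eta_t=\infty$, we must have $q_t<R$ infinitely often.

For large $t$, there are two cases to check. If $q_t<R$, then $q_{t+1}\le(1+o(1))(R+C/\delta)\le2R$. If $R\le q_t\le2R$, then $q_{t+1}\le(1+o(1))(q_t-c/4)\le2R$. So $q_t\le2R$ eventually. By Lemma 2.3 and (28), for large $t$,
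$$|g_t|+|m_t|+|\sqrt{v_t}|\le C\delta^{-2}\eta_t.\tag{30}$$

**Step 3: comparison with the rescaled chain.** For $a=0$, both the chain and $p^*$ depend on $u$ only through $Hu$. Let $\mathcal K$ be the set of tuples $(H,Hu,y_0,m_0,v_0,\Delta_0)$ allowed in Lemma 4.1 with $a=0$. The spectral gap makes the projection onto $\ker H$ continuous in $H$, so $\mathcal K$ is compact.

The map to $p^*$ is continuous on $\mathcal K$. To see this, pass to a subsequence with $(H_n,u_n)\to(H,u)$. Limits of feasible points in (5) are feasible. Conversely, let $p$ be feasible for $(H,u)$, let $0<\vartheta<1$, and let $\Pi_n$ project onto $\ker H_n$. Then $u_n+\vartheta\Pi_n(p-u)$ is feasible for large $n$ and tends to $u+\vartheta(p-u)$. Letting $\vartheta\to1$, continuity follows from Lemma 2.1 and uniqueness of the maximizer.

For $s=kT$ with $k\ge1$, define
$$U_k=\Big(\nabla^2L(x_{s-1}),\ -\lambda\nabla^2L(x_{s-1})x_{s-1},\ \frac{g_s}{\eta_s},\ \frac{m_s}{\eta_s},\ \frac{v_s}{\eta_s^2},\ \Delta_s\Big).$$
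This tuple is determined by $(\xi_t)_{t<s}$. On every sample path, let $\hat U_k$ be a measurably chosen nearest point of $\mathcal K$. Run the chain from $\hat U_k$ with noise $\xi_s,\dots,\xi_{s+T-1}$, and let $\chi_k$ indicate that the conclusion of Lemma 4.1 fails for this run. These indicators have the stated measurability and conditional expectation.

We claim that $|U_k-\hat U_k|\to0$. By (30), the $U_k$ are bounded and eventually satisfy the size conditions for admissibility. Consider a subsequence along which $x_s\to z\in\Omega$, and let $V=\operatorname{range}\nabla^2L(z)$. Lemma 2.3 gives $\operatorname{dist}(g_{s-i}/\eta_s,V)\to0$ for each fixed $i$. Since
$$m_s=\beta^nm_{s-n}+(1-\beta)\sum_{i<n}\beta^ig_{s-i}$$
for every fixed $n$, we also have $\operatorname{dist}(m_s/\eta_s,V)\to0$. So every limit point of $(U_k)$ lies in $\mathcal K$, which proves the claim. By uniform continuity,
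$$p^*(\hat U_k)=-\lambda\operatorname{cen}(z_k)+o(1).$$

Let $(H,Hu)$ be the first two entries of $\hat U_k$. Continuity of the Hessian and $\eta_{s+i}/\eta_s\to1$ give, for $0\le i<T$,
$$\frac{g_{s+i+1}}{\eta_s}=\frac{g_{s+i}}{\eta_s}-H(\Delta_{s+i}-u+\sigma\xi_{s+i})+o(1).$$
If $\chi_k=0$, the comparison chain is bounded and its second moments are at least $\delta\sigma^{22}$ at times $1,\dots,T$. The map $(m,v)\mapsto m/\sqrt v$ is uniformly continuous near such values. By induction on $i\le T$, the true update $\Delta_{s+i}$ differs from the chain's $i$th update by $o(1)$. Hence, when $\chi_k=0$,
$$\Big|\frac1T\sum_{i=1}^T\Delta_{s+i}+\lambda\operatorname{cen}(z_k)\Big|\le C\Lambda^C\delta^{1/16}+o(1).$$
When $\chi_k=1$, the left side is at most $C\delta^{-1/2}$ by (2). Summing the update rule over $s<t\le s+T$ and using $|\sigma\xi_t|\le C\delta$ gives (11). ∎

## B Omitted Proofs in Section 5

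### B.1 Proof of Proposition 5.1

From $F(x_\eta)\le F(x_\lambda^*)$ we get
$$0\le L(x_\eta)\le\frac{\kappa\eta}{2\lambda}\big(S_H(\lambda x_\eta)-S_H(\lambda x_\lambda^*)\big).$$
Every limit point of $x_\eta$ as $\eta\to0$ therefore lies in $X\cap B_\lambda$ and maximizes $S_H(\lambda\,\cdot)$ there. This proves the first claim.

The trace has compact sublevel sets on the feasible set of (3), so a minimizer $D^\circ$ exists. An optimal $Z$ for $S_H(0)$ has unit diagonal, because $H_{jj}>0$. Complementary slackness gives $(D^\circ-H)Z=0$. Thus $D^\circ_{jj}=(HZ)_{jj}$, which proves uniqueness.

Let $\hat x$ minimize $|x|_{D^\circ}$ on $X$. For small $\lambda$, let $D^\lambda$ attain (3) at $p=\lambda\hat x$. These matrices are bounded, and by uniqueness $D^\lambda\to D^\circ$. By (3),
$$\operatorname{tr}D^\circ-\lambda^2|x_\lambda^*|_{D^\circ}^2\ge S_H(\lambda x_\lambda^*)\ge S_H(\lambda\hat x)\ge\operatorname{tr}D^\circ-\lambda^2|\hat x|_{D^\lambda}^2.$$
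So $\limsup_{\lambda\to0}|x_\lambda^*|_{D^\circ}\le|\hat x|_{D^\circ}$, and hence $x_\lambda^*\to\hat x$.

If $H$ has nonnegative entries, then $\operatorname{diag}(H\mathbf 1)-H$ is a graph Laplacian and is positive semidefinite. Every feasible $D$ has $\operatorname{tr}D=\mathbf 1^\top D\mathbf 1\ge\mathbf 1^\top H\mathbf 1$, so $D^\circ=\operatorname{diag}(H\mathbf 1)$. ∎

### B.2 SignGD with weight decay on (13)

Let $r=(x_1+x_2-1,\ x_2+x_3)/\eta$ and $a=\eta\lambda$. The update direction is $(s_1,s_2,s_3)=\operatorname{sign}(r_1,\ r_1+r_2,\ r_2)$. One step maps $r$ to
$$r_1'=(1-a)r_1-s_1-s_2-\lambda+n_1,\qquad r_2'=(1-a)r_2-s_2-s_3+n_2,$$
where $|n_i|\le2\sigma\le a/4$. Put $w=s_3r_1$, and consider the set
$$\Big||r_2|-\frac2{2-a}\Big|\le\frac14,\qquad-\frac12\le w\le\frac94,$$
which has nonempty interior.

On this set $|r_2|\ge3/4$, so $s_2=s_3$. Then $r_2$ changes sign, and the distance from $|r_2'|$ to $2/(2-a)$ is at most $(1-a)/4+a/4=1/4$. Also,
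$$\big|w'-(1+\operatorname{sign}w-w)\big|\le a|r_1|+\lambda+2\sigma\le\tfrac14,$$
so $-1/2\le w'\le9/4$. The set is therefore invariant, and $s_2=s_3$ alternates in sign forever. Summing the update rule and applying the law of large numbers to $\xi_t$ shows that the time averages of the second and third coordinates tend to $0$ almost surely. ∎
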